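# Heterogeneity as a substitute for independence: sharp limits for tail index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent power law data, Einmahl and He showed that heterogeneity multiplies the asymptotic variance of the Hill estimator by $1-R(1,1)$, where the function $R$ is determined by the marginal distributions. We keep their conditions on the marginals and let the dependence be arbitrary. For every $R$, the largest asymptotic probability with which a possibly randomized estimator is guaranteed to recover the extreme value index equals $R(1,\infty)$. In particular, consistency can be guaranteed if and only if $R(1,\infty)=1$, although the Hill estimator may then be inconsistent. For Pareto scales and positive noise satisfying mild moment and continuity conditions, the optimal rate is logarithmic. In that model we also find the exact local asymptotic minimax mean absolute error among estimators based on intermediate order statistics, both for the index and for logarithms of intermediate quantiles.

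*Key words and phrases.* Arbitrary dependence, extreme value statistics, heterogeneous scales model, minimax lower bound.

## 1. Introduction.

Let $X_1,\dots,X_p$ be random variables whose average distribution has extreme value index $\gamma>0$. For independent data, Einmahl and He (2023a), henceforth EH, proved that the Hill (1975) estimator based on $k$ upper order statistics converges at rate $\sqrt k$, with asymptotic variance $\gamma^2(1-R(1,1))$. The function $R$ measures how different the marginal distributions are in the tail, and it vanishes when they are all equal. Apart from independence, their conditions on the data concern only the marginals. In this paper we ask how much of their theory survives when independence is dropped and nothing replaces it. The question is natural for a cross-section, such as the losses on many stocks on one day, where there is no time axis along which the dependence could decay.

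Earlier work on dependent data restricts the joint distribution. For stationary sequences see Hsing (1991) and Drees (2000), and for heterogeneous time series see Hill (2010) and Bücher and Jennessen (2022). Closest to our question is Einmahl and He (2023b), which gives conditions for consistency of the Hill estimator when the data are both heterogeneous and dependent. He and Einmahl (2024) extend the theory for independent data to real-valued $\gamma$, and Daouia, Hachem and Stupfler (2026) give high-level conditions that accommodate heterogeneity and serial dependence. The classical minimax bounds of Hall and Welsh (1984) and Drees (2001) concern i.i.d. data.

For identically distributed data some restriction on the dependence is unavoidable, since all observations could coincide. Heterogeneous marginals rule this out, and $R$ measures exactly how much they help. The relevant quantity is
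$$\lambda=R(1,\infty):=\lim_{y\to\infty}R(1,y).$$
We construct a randomized estimator that, under any dependence, recovers $\gamma$ with asymptotic probability at least $\lambda$. We also show, for every possible $R$, that no estimator can guarantee more.

In the heterogeneous scales model $X_i=c(p/i)^\gamma Z_i$, with positive and identically distributed $Z_i$ having a sufficiently light tail, we have $\lambda=1$. Under mild regularity conditions we show that no estimator converges faster than $\log p$ in the worst case. Among estimators based on the $m$th to the $k$th largest observations, where $m\to\infty$, $k/m\to\infty$ and $k/p\to0$, the local minimax mean absolute error is asymptotically
$$\frac{1}{\log(k/m)}\Big\{\gamma\log \mathbb E\big[Z^{1/\gamma}\mid Z>\operatorname{med}Z\big]-\mathbb E\big[\log Z\mid Z\le\operatorname{med}Z\big]\Big\}.$$
A simple estimator attains this without knowing the distribution of $Z$. To our knowledge, these are the first consistency and sharp minimax results for $\gamma$ in this framework that impose no condition on the dependence.

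Section 2 contains the general results and Section 3 those for the scales model. Section 4 treats quantiles. The proofs are in Section 5.

## 2. Asymptotic theory under arbitrary dependence.

For each $p$, let $(X_1,\dots,X_p)$ have an arbitrary joint distribution, which may change with $p$. Denote the order statistics by $X_{(1)}\ge\dots\ge X_{(p)}$, and put
$$T_{pi}(x)=\mathbb P(X_i>x),\qquad T_p=\frac1p\sum_{i=1}^pT_{pi},\qquad H_p(x,y)=\frac1p\sum_{i=1}^pT_{pi}(x)T_{pi}(y).$$
We assume that $T_p$ is continuous and write $Q_p$ for the quantile function of $1-T_p$. The following condition consists of Assumptions 2.1, 2.2 and 2.4 of EH, without their requirement on the density.

**Assumption 2.1 (Marginals).** There is a nonincreasing function $T$, regularly varying with index $-1/\gamma<0$, such that $T_p(x)\le MT(x)$ for a constant $M$ and all large $x$ and $p$. Moreover, for every intermediate threshold sequence $u=u(p)$, meaning that $u\to\infty$ and $pT(u)\to\infty$,
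$$\frac{T_p(u)}{T(u)}\to1,\qquad \frac{H_p(ux^{-\gamma},uy^{-\gamma})}{T(u)}\to R(x,y),\quad x,y>0.$$

The function $R$ is symmetric, continuous, nondecreasing and homogeneous of order one, and $R(x,y)\le\min\{x,y\}$. Hence $R(1,1)\le\lambda\le1$, and $\lambda=0$ only if $R\equiv0$.

**Assumption 2.2 (Range of ranks).** The integers $m=m(p)<k=k(p)$ satisfy $m\to\infty$, $k/p\to0$ and $L:=\log(k/m)\to\infty$.

Markov's inequality prevents an order statistic from being much too large, whatever the dependence. The next inequality shows that heterogeneity can also prevent it from being much too small.

**Lemma 2.1.** *For every joint distribution, every $j\in\{1,\dots,p\}$ and all $v,v'$ with $T_p(v)>0$,*
$$\mathbb P(X_{(j)}>v')\ge\frac{pH_p(v,v')-j}{pT_p(v)}.$$

For $t\in[0,1]$, let $r(t)=me^{Lt}$. Define the log-log plot and its population version by
$$Y_p(t)=\log\max\{X_{(\lfloor r(t)\rfloor)},1\},\qquad y_p(t)=\log Q_p(1-r(t)/p).$$
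The deviation from an exact power law is measured by
$$b_p=\sup_{0\le t\le1}|y_p(t)-y_p(0)+\gamma Lt|.$$

The plot $Y_p$ lies essentially below $y_p$. By Lemma 2.1 it comes close to $y_p$ on a set of expected length about $\lambda$ or more. We therefore fit a line from above, as is done in frontier estimation (Hall, Park and Stern (1998)), but we allow a small overshoot. Draw $t_0$ uniformly from $(0,1)$, independently of the data, and solve
$$\text{minimize }\alpha\quad\text{subject to}\quad\int_0^1\big(Y_p(t)-\alpha+\beta(t-t_0)\big)_+\,dt\le1.\tag{1}$$
Jensen's inequality on $[0,t_0]$ and on $[t_0,1]$ shows that the feasible pairs $(\alpha,\beta)$ with $\alpha$ at most a given constant form a compact set. So a minimizer exists. Let $\widetilde\beta$ be the smallest $\beta$ among the minimizers, and put $\widetilde\gamma=\widetilde\beta/L$.

**Theorem 2.1 (Recovery).** *Under Assumptions 2.1 and 2.2 we have $b_p=o(L)$ and, for every sequence of joint distributions,*
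$$\lim_{K\to\infty}\liminf_{p\to\infty}\mathbb P\Big(|\widetilde\gamma-\gamma|\le K\,\frac{1+b_p}{L}\Big)\ge\lambda.$$
*If $\lambda=1$, the same holds with any fixed $t_0\in(0,1)$. If $x^{1/\gamma}T(x)$ has a limit in $(0,\infty)$, then $b_p\to0$.*

The estimator does not use $R$. The next result shows that knowing $R$ would not improve the guarantee, even if the average distribution is exactly Pareto in the tail.

**Theorem 2.2 (Converse).** *Let $R$ be any function that can occur in Assumption 2.1. There are arrays with laws $\mathbb P_\gamma$, $\gamma>0$, with the following properties.*

(i) *Under $\mathbb P_\gamma$, Assumption 2.1 holds with index $\gamma$ and this function $R$, and $T_p(x)$ is a fixed multiple of $x^{-1/\gamma}$ for $x\ge1$.*

(ii) *For each compact $J\subset(0,\infty)$ there is a constant $K_J$ such that*
$$\frac1n\sum_{j=1}^n\mathbb P_{\gamma_j}(|\widehat\gamma-\gamma_j|\le\varepsilon)\le\lambda+\frac{K_J}{n}$$
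*for all $p$, all $\varepsilon>0$, all $\gamma_1,\dots,\gamma_n\in J$ that are more than $2\varepsilon$ apart, and all possibly randomized estimators $\widehat\gamma$ based on $(X_1,\dots,X_p)$.*

**Corollary 2.1.** *Fix $R$. There is an estimator that is consistent for all arrays satisfying Assumption 2.1 with this $R$, whatever their dependence, if and only if $R(1,\infty)=1$.*

**Example 1.** The Hill estimator does not have this property, for any intermediate sequence $k$. Let $Z',Z''$ be independent and uniform on $(0,1)$. Put $X_i=(p/i)^\gamma Z'$ for $i\le k$ and $X_i=(p/i)^\gamma Z''$ for $i>k$. Here $\lambda=1$; see Section 3. On the event $\{Z''<Z'\}$, the Hill estimator equals
$$\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}}=\gamma+\log\frac{Z'}{Z''}+o(1).$$

## 3. Exact risk: Heterogeneous scales model.

Consider the scales model in Theorem 3.1 of EH, whose noise variable $Z$ has survival function $S$. That theorem and its proof show that Assumption 2.1 holds, that $x^{1/\gamma}T(x)$ has a limit in $(0,\infty)$, and that
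$$R(1,y)=\int_0^\infty S(v^\gamma)S((v/y)^\gamma)\,dv\Big/\int_0^\infty S(v^\gamma)\,dv.$$
Hence $\lambda=\mathbb P(Z>0)$. For positive noise, Theorem 2.1 gives $\widetilde\gamma-\gamma=O_{\mathbb P}(1/L)$ under arbitrary dependence, and we may choose $L\sim\log p$.

To find the best possible accuracy we take Pareto scales, as in the simulations of EH:
$$X_i=c\,(p/i)^\gamma Z_i,\qquad i=1,\dots,p.\tag{2}$$
Here $c>0$, each $Z_i$ is distributed as $Z$, and the joint distribution of the $Z_i$ is unrestricted. The lower bounds below hold even if the distribution of $Z$ is known.

**Assumption 3.1 (Noise).** We have $Z>0$, and $\xi=\log Z$ has a density $g$ that is continuous almost everywhere. Moreover, $\mathbb E\xi^2<\infty$ and $\mathbb EZ^{1/\gamma'}<\infty$ for some $0<\gamma'<\gamma_0$, where $\gamma_0$ is the index around which we localize.

**Theorem 3.1 (Rate).** *Under Assumption 3.1, for every $\varepsilon>0$ there is a $\delta>0$ such that, for all $p\ge2$ and all estimators based on $(X_1,\dots,X_p)$,*
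$$\sup\mathbb P\Big(|\widehat\gamma-\gamma|\ge\frac{\delta}{2\log p}\Big)\ge\frac{1-\varepsilon}2.$$
*The supremum is over the laws (2) with $c=1$ and $\gamma\in\{\gamma_0,\gamma_0+\delta/\log p\}$.*

For the exact constant, let $\zeta$ be a median of $\xi$ and define
$$C(\gamma)=\gamma\log\mathbb E[e^{\xi/\gamma}\mid\xi>\zeta]-\mathbb E[\xi\mid\xi\le\zeta]>0.$$
Let $\mathcal P_{p,h}$ consist of all laws (2) with $c>0$ and $|\gamma-\gamma_0|\le h/L$. Choose $w=w(p)\to\infty$ with $w/L\to0$, and put
$$A_0=\frac1w\int_{\log m}^{\log m+w}\log X_{(\lfloor e^s\rfloor)}\,ds,\qquad A_1=\frac1w\int_{\log k-w}^{\log k}\log X_{(\lfloor e^s\rfloor)}\,ds,\qquad\overline\gamma=\frac{A_0-A_1}{L-w}.$$

**Theorem 3.2 (Exact constant).** *Let Assumptions 2.2 and 3.1 hold.*

(i) *For every $h>0$,*
$$\limsup_{p\to\infty}\ \sup_{\mathcal P_{p,h}}L\,\mathbb E|\overline\gamma-\gamma|\le C(\gamma_0).$$

(ii) *With the infimum taken over all possibly randomized estimators based on $X_{(m)},\dots,X_{(k)}$,*
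$$\lim_{h\to\infty}\liminf_{p\to\infty}\ \inf_{\widehat\gamma}\ \sup_{\mathcal P_{p,h}}L\,\mathbb E|\widehat\gamma-\gamma|\ge C(\gamma_0).$$

The estimator $\overline\gamma$ is a smoothed version of the estimator $\log(X_{(1)}/X_{(k)})/\log k$ of de Haan and Resnick (1980). For independent data, the logarithmic rate of that estimator makes it far inferior to the Hill estimator. Under arbitrary dependence its smoothed version is minimax.

The sequence $m$ may grow arbitrarily slowly. For estimators that also use the labels or the remaining order statistics, we determine the optimal rate but not the constant.

**Example 2.** The constant is easy to evaluate.

- For $Z$ uniform on $(0,1)$, $C(1)=1+\log(3/2)$.
- For $\xi\sim\mathrm N(0,s^2)$, $C(\gamma)=s^2/(2\gamma)+\gamma\log(2\Phi(s/\gamma))+s\sqrt{2/\pi}$.
- For $S(x)=x^{-(1+\epsilon)/\gamma}$, $x\ge1$, we get $C(\gamma)=\gamma\{\log(1+1/\epsilon)+(2\log2-1)/(1+\epsilon)\}$. This diverges as $\epsilon\downarrow0$, that is, as $R(1,1)=2\epsilon/(1+2\epsilon)$ tends to zero.

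## 4. High quantile estimation.

Let $x_\tau=Q_p(1-\tau)$. Unlike $\gamma$, this quantile cannot be estimated consistently from the intermediate order statistics. The same constant determines the unavoidable error.

**Theorem 4.1.** *Let Assumptions 2.2 and 3.1 hold, and let $\tau\to0$, $p\tau\to\infty$ and $\log(p\tau/m)/L\to\theta\in\mathbb R$. With the infimum taken over all positive, possibly randomized estimators based on $X_{(m)},\dots,X_{(k)}$,*
$$\lim_{h\to\infty}\liminf_{p\to\infty}\ \inf_{\widehat x}\ \sup_{\mathcal P_{p,h}}\mathbb E\Big|\log\frac{\widehat x}{x_\tau}\Big|=C(\gamma_0)\max\Big\{\frac12,\Big|\theta-\frac12\Big|\Big\}.$$
*The same holds with $\limsup$ in place of $\liminf$.*

Thus the error is $C(\gamma_0)/2$ throughout the range of ranks used, $0\le\theta\le1$, and it grows linearly outside that range.

## 5. Proofs.

### 5.1. Proofs from Section 2.

**Proof of Lemma 2.1.** The sum $\sum_iT_{pi}(v)\mathbb 1[X_i>v']$ has mean $pH_p(v,v')$. It is always at most $pT_p(v)$, and it is less than $j$ when $X_{(j)}\le v'$. Hence $pH_p(v,v')\le j+pT_p(v)\mathbb P(X_{(j)}>v')$. □

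**Proof of Theorem 2.1.** Let $Q(a)=\inf\{x:T(x)\le a\}$ for small $a$. This function is regularly varying at zero with index $-\gamma$, and $T(Q(a))\sim a$. Take any sequence $t=t(p)\in[0,1]$ and put $a=r(t)/p$. By Assumption 2.1,
$$T_p((1\pm\varepsilon)Q(a))/a\to(1\pm\varepsilon)^{-1/\gamma}.$$
Hence $u_t:=e^{y_p(t)}\sim Q(r(t)/p)$, and $u_t$ is intermediate with $pT(u_t)\sim r(t)$. As the sequence $t(p)$ is arbitrary, these statements and the limits in Assumption 2.1 at $u=u_t$ are uniform in $t$. Potter's bounds for $Q$ (de Haan and Ferreira (2006), Proposition B.1.9) give $b_p=o(L)$. If $x^{1/\gamma}T(x)$ has a limit in $(0,\infty)$, then so does $a^\gamma Q(a)$, and $b_p\to0$.

Write $D=Y_p-y_p$. By Markov's inequality and Potter's bounds, for large $p$, all $t$ and all $z\ge1$,
$$\mathbb P(D(t)>\log z)\le\frac{pT_p(u_tz)}{\lfloor r(t)\rfloor}\le2M\frac{T(u_tz)}{T(u_t)}\le4Mz^{-1/(2\gamma)}.$$
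Fix $x>1$ and put $A=2\gamma\log x$. Integration gives $\mathbb E(D(t)-A)_+\le8M\gamma/x$. So the event $E=\{\int_0^1(D-A)_+\,dt\le1\}$ satisfies
$$\mathbb P(E^c)\le8M\gamma/x.\tag{3}$$
Let $\mathcal G=\{t\in[0,1]:D(t)\ge-A\}$, with Lebesgue measure $|\mathcal G|$. Lemma 2.1 with $j=\lfloor r(t)\rfloor$, $v=u_tx^{-\gamma}$ and $v'=u_tx^{-2\gamma}$ yields
$$\liminf_{p\to\infty}\mathbb E|\mathcal G|\ge\frac{R(x,x^2)-1}{x}=R(1,x)-\frac1x.\tag{4}$$

Put $\ell(t)=y_p(0)-\gamma Lt$, $B=A+b_p$ and $\Delta=\widetilde\beta-\gamma L$, and let $\widetilde\ell$ be the fitted line. On $E$ the line $\ell+B$ is feasible in (1), so $\widetilde\ell(t_0)\le\ell(t_0)+B$. Consequently, on $E$,
$$Y_p(t)-\widetilde\ell(t)\ge-2B+\Delta(t-t_0),\qquad t\in\mathcal G.$$
Suppose in addition that $\mathcal G$ has measure at least $\delta$ on each side of $t_0$. Integrate over the part of $\mathcal G$ where $\Delta(t-t_0)\ge0$. Since $\widetilde\ell$ is feasible, we get $1\ge-2B+|\Delta|\delta^2/2$, that is,
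$$L|\widetilde\gamma-\gamma|\le(2+4A+4b_p)/\delta^2.\tag{5}$$
Given the data, the condition on $t_0$ has probability at least $|\mathcal G|-2\delta$. By (3) and (4), the lower limit of the probability of (5) is at least
$$R(1,x)-(1+8M\gamma)/x-2\delta.$$
Let $x\to\infty$ and $\delta\downarrow0$.

If $\lambda=1$ and $t_0$ is fixed, take $\delta=\min\{t_0,1-t_0\}/2$. The condition on $t_0$ can fail only if $1-|\mathcal G|>\delta$. By (4) and Markov's inequality, this has arbitrarily small limiting probability for large $x$. □

The main step toward Theorem 2.2 is to show that $R/\lambda$ is again a heterogeneity function. We use the convention $R(\infty,1)=\lambda$.

**Lemma 5.1.** *Let $R$ occur in Assumption 2.1, with $\lambda>0$. There are continuous distribution functions $G_1,G_2,\dots$ on $(0,\infty)$ such that, as $y\to\infty$,*
$$\frac1y\sum_{i=1}^\infty G_i(xy)G_i(y)\to\frac{R(x,1)}\lambda,\qquad x\in(0,\infty].\tag{6}$$
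*In particular, $\sum_iG_i(y)\sim y$.*

**Proof.** *Step 1: finite families.* Take an array with function $R$ and an intermediate sequence $u$, and put $G_{pi}(x)=T_{pi}(ux^{-\gamma})$. Fix $A>1$, and write $[x]=\min\{\max\{x,1\},A\}$ and $\mu_i=G_{pi}(A)-G_{pi}(1)$. For the indices with $\mu_i>0$, define
$$B_i(x)=\frac{G_{pi}([x])-G_{pi}(1)}{\mu_i},\qquad w_i=\frac{\mu_i^2}{pT(u)\lambda\log A},\qquad\Psi(x)=\sum_iw_i\int_0^1B_i(x/v)B_i(1/v)\,dv.$$
Each $B_i$ is a continuous distribution function concentrated on $[1,A]$. By bounded convergence, as $p\to\infty$,
$$\Psi(x)\to\frac1{\lambda\log A}\int_0^1\big\{R([x/v],[1/v])-R([x/v],1)-R(1,[1/v])+R(1,1)\big\}\,dv.$$

Now let $A\to\infty$. The last three terms of the integrand are each bounded by one in absolute value. The first term is at most $\min\{1/v,A\}$. For finite $x$ it equals $R(x,1)/v$ when $\max\{x,1\}/A\le v\le\min\{x,1\}$, so the integral is $R(x,1)\log A+O(1)$. For $x=\infty$ the integral is
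$$\int_1^AR(z,1)\,\frac{dz}z+O(1)\sim\lambda\log A.$$
A diagonal choice therefore gives finite families $(B_{jl},w_{jl})_{l\le d_j}$, $j=0,1,\dots$, whose functions $\Psi_j$ converge to $R(\cdot,1)/\lambda$ at all positive rationals and at $\infty$. By monotonicity and continuity of $R$, they converge on all of $(0,\infty]$.

*Step 2: joining the families.* Put $W_j=\sum_lw_{jl}$. Choose $0=a_0<a_1<\cdots$ with nondecreasing gaps
$$\Delta_n=a_n-a_{n-1}\ge n\sum_{j\le n+1}(W_j+d_j).$$
Let $\chi_j$ be constant on $(-\infty,0]$ and linear between the nodes, with $\chi_j(a_n)=\mathbb 1[j=n]$. Let $\mathcal V_{jl}$ be the finite set of jump points of
$$v\mapsto\Big\lfloor w_{jl}\int_0^v\chi_j(\log z)\,dz\Big\rfloor.$$
Let $G_1,G_2,\dots$ enumerate the functions $B_{jl}(\cdot/v)$, $v\in\mathcal V_{jl}$, over all $j$ and $l$.

Suppose that $a_n\le\log y<a_{n+1}$ with $n\ge1$. The function $v\mapsto B_{jl}(xy/v)B_{jl}(y/v)$ is nonincreasing, takes values in $[0,1]$ and vanishes for $v\ge y$. By integration by parts, its sum over $\mathcal V_{jl}$ differs by at most one from its integral against $w_{jl}\chi_j(\log v)\,dv$. Both vanish if $j>n+1$. Since $y\ge\Delta_n$, the left side of (6) is within $1/n$ of
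$$\sum_{j\le n+1}\sum_lw_{jl}\int_0^1B_{jl}(x/v)B_{jl}(1/v)\chi_j(\log y+\log v)\,dv.$$
Each $\chi_j$ takes values in $[0,1]$ and has Lipschitz constant at most $1/\Delta_n$ on $[a_{n-1},a_{n+1}]$. Therefore
$$|\chi_j(\log y+\log v)-\chi_j(\log y)|\le|\log v|/\Delta_n,\qquad0<v<1.$$
It follows that the left side of (6) is within $2/n$ of $\sum_j\chi_j(\log y)\Psi_j(x)$. This is a convex combination of $\Psi_n(x)$ and $\Psi_{n+1}(x)$, which proves (6). □

**Proof of Theorem 2.2.** The events $E_j=\{|\widehat\gamma-\gamma_j|\le\varepsilon\}$ are disjoint.

If $\lambda=0$, take $X_1=\dots=X_p=U^{-\gamma}$ with $U$ uniform on $(0,1)$. Then (i) holds with $R\equiv0$. The densities of $X_1$ for $\gamma\in J$ have a common integrable majorant, and its integral $K_J$ bounds $\sum_j\mathbb P_{\gamma_j}(E_j)$.

Let $\lambda>0$, and take the $G_i$ from Lemma 5.1. For large $p$, at most $p$ indices satisfy $G_i(p/3)\ge1/2$. Let $I_p$ be a set of $p$ indices that contains them; for the remaining $p$, choose any $p$ indices. If $y\to\infty$ and $y/p\to0$, then for each fixed $x$ and large $p$,
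$$\sum_{i\notin I_p}G_i(y)\le2\sum_iG_i(y)\big(1-G_i(xy)\big)=2y\big(1-R(x,1)/\lambda+o(1)\big).$$
Letting $x\to\infty$ shows that the left side is $o(y)$. So (6) remains true along such sequences $y$ when the sum is restricted to $I_p$.

Let $\eta_i$, $i\in I_p$, be independent with distribution functions $G_i$. Put $\overline G_p=p^{-1}\sum_{i\in I_p}G_i$ and $U_i=\overline G_p(\eta_i)$. The average distribution of the $U_i$ is uniform. If $a\to0$ and $pa\to\infty$, any solution $y_a$ of $\overline G_p(y_a)=a$ satisfies $y_a\sim pa$ and $\mathbb P(U_i<a)=G_i(y_a)$. By (6), monotonicity, and the continuity and homogeneity of $R$,
$$\frac1{pa}\sum_{i\in I_p}\mathbb P(U_i<ax)\mathbb P(U_i<ax')\to\frac{R(x,x')}\lambda.\tag{7}$$

Now toss one independent coin. With probability $\lambda$ set $X_i=U_i^{-\gamma}$ for all $i\in I_p$, and otherwise set $X_i=U_i$ for all $i\in I_p$. Then $T_p(x)=\lambda x^{-1/\gamma}=:T(x)$ for $x\ge1$. By (7) with $a=u^{-1/\gamma}$,
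$$\frac{H_p(ux^{-\gamma},uy^{-\gamma})}{T(u)}\to\frac{\lambda^2}{\lambda}\cdot\frac{R(x,y)}\lambda=R(x,y).$$
This proves (i). Finally, $\mathbb P_\gamma=\lambda\mathbb P'_\gamma+(1-\lambda)\mathbb P''$, where $\mathbb P''$ does not depend on $\gamma$. Thus $\sum_j\mathbb P_{\gamma_j}(E_j)\le n\lambda+1$. □

### 5.2. Proofs from Sections 3 and 4.

We replace $g$ by its lower semicontinuous envelope, which changes it only on a null set. For a lower semicontinuous $f\ge0$, put
$$f_{[\delta]}(x)=\inf_{|z-x|\le\delta}f(z).$$
This function is lower semicontinuous and increases to $f$ as $\delta\downarrow0$. Write $\xi_i=\log Z_i$.

**Lemma 5.2.** *Let $\mu$ be a measure on $\mathbb R^p$ whose marginals have densities $\mu_i\le g$. There is a probability measure, with all marginal densities equal to $g$, that is at least $\mu$ on every Borel set.*

**Proof.** Let $1-\varepsilon$ be the mass of $\mu$. If $\varepsilon=0$, take $\mu$. Otherwise, add to $\mu$ the product of the densities $(g-\mu_i)/\varepsilon$, multiplied by $\varepsilon$. □

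**Proof of Theorem 3.1.** Choose $\delta$ with $\int g_{[\delta]}\ge1-\varepsilon$. For each of the two values of $\gamma$, let $\mu$ be the image of $g_{[\delta]}(x)\,dx$ under
$$x\mapsto\big(x-(\gamma-\gamma_0)\log(p/i)\big)_{i\le p}.$$
All shifts are at most $\delta$, so Lemma 5.2 extends $\mu$ to a law for $(\xi_i)_{i\le p}$. Under the component $\mu$ we have $X_i=(p/i)^{\gamma_0}e^x$, for both values of $\gamma$. The two laws of the data thus share a component of mass at least $1-\varepsilon$. Every estimate is at distance at least $\delta/(2\log p)$ from one of the two values, so the two error probabilities sum to at least $1-\varepsilon$. □

The next lemma yields both upper bounds.

**Lemma 5.3.** *There is a constant $\kappa$, depending only on $\gamma_0$ and $g$, with the following property. For every sequence of laws (2) with $\gamma\to\gamma_0$, and all intervals $[s_0,s_1]\subset[\log m,\log k]$ of length $w$,*
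$$\limsup_{p\to\infty}\ \mathbb E\,\frac1w\int_{s_0}^{s_1}\big|\log X_{(\lfloor e^s\rfloor)}-\log(cp^\gamma)+\gamma s-\gamma\kappa\big|\,ds\le\frac{C(\gamma_0)}2.$$

**Proof.** Put $V_\gamma=Z^{1/\gamma}$, $V=V_{\gamma_0}$, $v_0=e^{\zeta/\gamma_0}$ and $a=\mathbb E[V\mid V>v_0]$. Define
$$\varphi(x)=\max\{\kappa-\log x,\ \log a+x/a-1-\kappa\},$$
with $\kappa$ chosen so that the two expressions agree at $v_0$. Then $\varphi$ is convex, and $\varphi(x)\ge|\log x-\kappa|$ because $\log x\le\log a+x/a-1$. Splitting at $v_0$ gives
$$\mathbb E\varphi(V)=\tfrac12\big(\log a-\mathbb E[\log V\mid V\le v_0]\big)=C(\gamma_0)/(2\gamma_0).$$

Let
$$N(y)=\sum_{i\le p}\mathbb 1[i\le yZ_i^{1/\gamma}],\qquad N^*(y)=\min\{\lfloor yV_\gamma\rfloor,p\}.$$
These variables have the same mean. For integers $j\ge0$,
$$\mathbb E(N(y)-j)_+\le\sum_{j<i\le p}\mathbb P(i\le yV_\gamma)=\mathbb E(N^*(y)-j)_+.$$
Hence
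$$\mathbb E\psi(N(y))\le\mathbb E\psi(N^*(y))\quad\text{for every convex }\psi.\tag{8}$$
This is a special case of the comonotonic bound of Meilijson and Nádas (1979).

Put $z(s)=\{\log X_{(\lfloor e^s\rfloor)}-\log(cp^\gamma)\}/\gamma$ and $n(t)=\log(N(e^t)+1)$. Then $z(s)\ge-t$ if and only if $s<n(t)$. By Fubini's theorem,
$$\int_{s_0}^{s_1}|z(s)+s-\kappa|\,ds=\int_{\mathbb R}\rho(t)\,dt,$$
where $\rho(t)$ is the length of the part of $[s_0,s_1]$ between $n(t)$ and $t+\kappa$. We consider three ranges of $t$.

If $t+\kappa<s_0$, then $\rho(t)\le(n(t)-s_0)_+\le N(e^t)e^{-s_0}$. Since $\mathbb EN(y)\le y\mathbb EV_\gamma$, this range contributes at most $e^{-\kappa}\mathbb EV_\gamma=O(1)$ in expectation.

If $t+\kappa>s_1$, then $\rho(t)\le(s_1-n(t))_+$, which is convex in $N(e^t)$. By (8) and $s_1\le\log p$, we get $\mathbb E\rho(t)\le\mathbb E(s_1-t-\log V_\gamma)_+$. This range contributes at most $\frac12\mathbb E(\kappa-\log V_\gamma)_+^2=O(1)$.

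The remaining range has length $w$. On it $y=e^t$ satisfies $y\to\infty$ and $y/p\to0$ uniformly, and (8) gives
$$\mathbb E\rho(t)\le\mathbb E\varphi\Big(\frac{N(y)+1}y\Big)\le\mathbb E\varphi\Big(\frac{N^*(y)+1}y\Big)\to\mathbb E\varphi(V).$$
The limit holds along every such sequence $y$, and hence uniformly, by dominated convergence. Indeed, for large $p$ the last argument of $\varphi$ lies between $\min\{V_\gamma,1\}$ and $V_\gamma+1$. Adding the three contributions and multiplying by $\gamma/w$ completes the proof. □

For the lower bounds we use the dependence to tilt the log-log plot by a random amount whose sign cannot be observed. Each $Z_i$ must keep exactly its prescribed distribution.

We first decompose the noise. Put $I_0=(\zeta,\infty)$. Split $(-\infty,\zeta)$, up to a set of probability zero, into disjoint open intervals $I_1,\dots,I_n$ of positive probability. Put $\omega_l=2\mathbb P(\xi\in I_l)$ for $l\ge1$, so that $\sum_{l\ge1}\omega_l=1$.

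Fix $\varepsilon\in(0,1)$. For each conditional density $f=g\mathbb 1_{I_l}/\mathbb P(\xi\in I_l)$, approximate $f_{[\delta]}$ from below by continuous functions with compact support, and normalize. This gives a $\delta>0$ and continuous, compactly supported probability densities $g_0,\dots,g_n$ such that
$$(1-\varepsilon/2)\sup_{|z-x|\le\delta}g_l(z)\le\frac{g(x)\mathbb 1_{I_l}(x)}{\mathbb P(\xi\in I_l)}\quad\text{for all }x.\tag{9}$$
Put $a_l=\int e^{x/\gamma_0}g_l(x)\,dx$ and, for $l\ge1$, $d_l=\gamma_0\log(a_0/a_l)>0$.

By (9), $g_l$ tends in $L^1$ to the conditional density as $\varepsilon\downarrow0$, and it is at most twice that density. Hence $a_l\to\mathbb E[e^{\xi/\gamma_0}\mid\xi\in I_l]$. For $l\ge1$ this limit is at most $\exp(\sup I_l/\gamma_0)$. Since $\mathbb E|\xi|<\infty$, the partition can be chosen so that $\sum_{l\ge1}\omega_l\sup I_l$ is arbitrarily close to $\mathbb E[\xi\mid\xi\le\zeta]$. Therefore
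$$\sup_{\text{partitions}}\ \liminf_{\varepsilon\downarrow0}\ \sum_{l\ge1}\omega_ld_l\ge C(\gamma_0).\tag{10}$$

Write $s_*=\log(m-1)$ and $L_*=\log k-s_*$. Then $L_*>L$ and $L_*\sim L$.

**Lemma 5.4.** *Fix $h>0$ and $\nu\in\{0,1\}$. For large $p$, all $\beta\in\mathbb R$ and all $|\eta|\le h$, there is a law (2) with*
$$\gamma=\gamma_0+\eta/L_*,\qquad\log(cp^\gamma)=\beta+\gamma s_*,$$
*that has a mixture component of weight $1-\varepsilon$ under which*
$$\log X_{(j)}=(\beta+\sigma d_l/2)-(\eta+\sigma\nu d_l)t_j+\Gamma_l(t_j),\qquad m\le j\le k.\tag{11}$$
*Here $t_j=\{\log(j-U)-s_*\}/L_*$. The variables $U$, $\sigma$ and $l$ are independent, $U$ is uniform on $(0,1)$, $\sigma$ is uniform on $\{-1,1\}$, and $l$ has probabilities $\omega_1,\dots,\omega_n$. The deterministic functions $\Gamma_l$ do not depend on $\beta$, $\eta$ or $\sigma$.*

**Proof.** We construct the $\xi_i$. Their joint law will not depend on $c$, so we take $cp^\gamma=1$ until the last step. Fix $l\ge1$ and $\sigma$ for now. All $o(1)$ terms are uniform in $|\eta|\le h$.

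*Step 1: provisional marginals.* Let $t(s)$ be $(s-s_*)/L_*$, truncated to $[0,1]$. Define
$$e(s)=\frac{d_l}{\gamma_0}\Big(\frac12-\nu t(s)\Big),\qquad\Lambda(s)=(a_0+a_l)\frac{\exp(\sigma e(s))}{2\cosh e(s)},\qquad q(s)=\frac{\Lambda(s)-a_l}{a_0-a_l}.$$
Since $2|e(s)|\le\log(a_0/a_l)$, we have $a_l\le\Lambda\le a_0$ and $0\le q\le1$. The two functions $q$ belonging to $\sigma=\pm1$ sum to one. Both $q$ and $\log\Lambda$ have Lipschitz constants $O(1/L)$.

Assign to $\log X_i$ the provisional density
$$f_i(x)=q(\log i)\,g_0(x+\gamma\log i)+(1-q(\log i))\,g_l(x+\gamma\log i).$$
Put $f=\sum_{i\le p}f_i$ and $F(x)=\int_x^\infty f$. For each fixed $K$, uniformly in $s\in[\log m-K,\log k+K]$,
$$f(-\gamma s)=(1+o(1))\Lambda(s)e^s/\gamma_0,\qquad F(-\gamma s)=(1+o(1))\Lambda(s)e^s.\tag{12}$$
Indeed, because $g_0$ and $g_l$ have compact support, $q(\log i)$ affects these sums only when $|\log i-s|$ is bounded, and there it equals $q(s)+o(1)$. What remains, after division by $e^s$, are Riemann sums with mesh $e^{-s}\to0$. The restriction $i\le p$ is inactive since $k/p\to0$. The corresponding integrals are
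$$\int_0^\infty g_l(\gamma\log v)\,dv=\frac{a_l+o(1)}{\gamma_0},\qquad\int_0^\infty\int_{\gamma\log v}^\infty g_l(x)\,dx\,dv=a_l+o(1),$$
and their analogues for $g_0$. This proves (12).

*Step 2: correcting the profile.* Let $m'=\lfloor m/4\rfloor$, $k'=4k$ and $\mathcal S=[\log m',\log k']$. By (12), the function $x(s)=F^{-1}(e^s)$ is well defined and continuously differentiable on $\mathcal S$. Uniformly on $\mathcal S$,
$$x(s)=\widetilde x(s)+o(1),\qquad x'(s)=-\gamma_0+o(1),\qquad\text{where }\widetilde x(s)=-\gamma s+\gamma_0\log\Lambda(s).$$
Let $\chi$ equal one on $[s_*,\log k]$ and decrease linearly to zero at the endpoints of $\mathcal S$. Its slope is bounded. The piecewise smooth function $\widehat x=x+\chi(\widetilde x-x)$ therefore satisfies
$$\widehat x=x+o(1),\qquad\widehat x'=-\gamma_0+o(1).$$
In particular, $\widehat x$ is a decreasing bijection from $\mathcal S$ onto $x(\mathcal S)$.

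*Step 3: assigning ranks.* Each cell $\mathcal C_j=\{z:j-1<F(z)\le j\}$, $1\le j\le p$, has $f$-integral one. So the matrix $\pi_{ij}=\int_{\mathcal C_j}f_i$ is doubly stochastic. By Birkhoff's (1946) theorem it is a convex combination of permutation matrices. Hence there is a random permutation $\Pi$, independent of $U$, with $\mathbb P(\Pi(i)=j)=\pi_{ij}$.

If $\Pi(i)=j\in(m',k']$, set $\log X_i=\widehat x(\log(j-U))$. If $\Pi(i)=j$ lies outside this range, draw $\log X_i$ from $f_i$ conditioned on $\mathcal C_j$. Almost surely, the observation assigned to $j$ is the $j$th largest. Thus
$$\log X_{(j)}=\widetilde x(\log(j-U)),\qquad m\le j\le k.\tag{13}$$

Outside $x(\mathcal S)$, the density of $\log X_i$ is $f_i$. At $z=\widehat x(\log v)$, with $j-1<v<j$ and $m'<j\le k'$, it equals $\pi_{ij}v/|\widehat x'(\log v)|$. The cell $\mathcal C_j$ has length $(\gamma_0+o(1))/j$, and all its points are within $o(1)$ of $z$. Hence, uniformly in $i$ and for almost all $z$, the density of $\log X_i$ is at most
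$$(1+o(1))\sup_{|z'-z|\le\delta}f_i(z').\tag{14}$$

*Step 4: restoring the marginals.* Now draw $l$ and $\sigma$ at random. Averaging over $\sigma$ replaces $q$ by $1/2$. By (9) and (14), the density of $\xi_i=\log X_i+\gamma\log i$ is at most
$$\frac{1+o(1)}{1-\varepsilon/2}\sum_{l\ge1}\omega_l\Big(g\mathbb 1_{I_0}+\frac{g\mathbb 1_{I_l}}{\omega_l}\Big)\le\frac g{1-\varepsilon}$$
for large $p$. Apply Lemma 5.2 to $1-\varepsilon$ times the constructed law. This gives a law of the form (2).

Adding $\log(cp^\gamma)$ to (13) gives (11), with
$$\Gamma_l(t)=-\gamma_0L_*t+\gamma_0\log\frac{a_0+a_l}{2\cosh\{d_l(1/2-\nu t)/\gamma_0\}}.\qquad\square$$

**Lemma 5.5.** *Let $\psi$ be a linear function on $\mathbb R^2$, and let $h>d:=\max_ld_l$. Under the laws of Lemma 5.4, every possibly randomized estimator $\widehat\psi$ based on $X_{(m)},\dots,X_{(k)}$ satisfies*
$$\sup_{|\beta|,|\eta|\le h}\mathbb E|\widehat\psi-\psi(\beta,\eta)|\ge(1-\varepsilon)\Big(1-\frac dh\Big)^2\,|\psi(1/2,\nu)|\sum_{l\ge1}\omega_ld_l.$$

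**Proof.** Keep only the component (11), and average its risk over $(\beta,\eta)$ uniform on $[-h,h]^2$. Condition on $U$, $l$ and any randomization. The estimator is then a function of
$$(\beta',\eta')=(\beta,\eta)+\sigma d_l(1/2,\nu).$$
With probability $(1-d/h)^2$ this point lies in $[-h+d,h-d]^2$. Given such a point, the two signs are equally likely, and the two corresponding values of $\psi(\beta,\eta)$ differ by $2d_l|\psi(1/2,\nu)|$. By the triangle inequality, the conditional mean absolute error is at least half this difference. □

**Proof of Theorem 3.2.** The midpoints of the two windows defining $A_0$ and $A_1$ are $\overline s_0=\log m+w/2$ and $\overline s_1=\log k-w/2$. Write
$$A_j=\log(cp^\gamma)-\gamma\overline s_j+\gamma\kappa+e_j,\qquad j=0,1.\tag{15}$$
By Lemma 5.3, $\mathbb E|e_j|\le C(\gamma_0)/2+o(1)$ uniformly over $\mathcal P_{p,h}$. Since $(L-w)(\overline\gamma-\gamma)=e_0-e_1$, part (i) follows.

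For (ii), note that the laws of Lemma 5.4 belong to $\mathcal P_{p,h}$. Apply Lemma 5.5 with $\nu=1$, $\psi(\beta,\eta)=\eta$ and $\widehat\psi=L_*(\widehat\gamma-\gamma_0)$. Let $p\to\infty$, then $h\to\infty$, and use (10). □

**Proof of Theorem 4.1.** In the notation of Lemma 5.3,
$$pT_p(cp^\gamma y^{-\gamma})=\mathbb EN^*(y)\sim y\,\mathbb EV$$
when $y\to\infty$, $y/p\to0$ and $\gamma\to\gamma_0$. So, uniformly over $\mathcal P_{p,h}$,
$$\log x_\tau=\log(cp^\gamma)-\gamma\log(p\tau)+\gamma_0\log\mathbb EV+o(1).\tag{16}$$

For the upper bound, put $\theta_p=(\log(p\tau)-\overline s_0)/(L-w)$, which tends to $\theta$, and define
$$\log\widehat x=(1-\theta_p)A_0+\theta_pA_1+\gamma_0(\log\mathbb EV-\kappa).$$
This estimator uses $\gamma_0$ and $g$, which are fixed in the local problem. By (15) and (16), its error is $(1-\theta_p)e_0+\theta_pe_1+o(1)$. Its limiting maximal risk is therefore at most $(|1-\theta|+|\theta|)C(\gamma_0)/2$, which equals the asserted value.

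For the lower bound, use the parametrization of Lemma 5.4. By (16), $\log x_\tau$ equals $\beta-\theta\eta+o(1)$ plus a constant that does not depend on $(\beta,\eta)$. Apply Lemma 5.5 with $\psi(\beta,\eta)=\beta-\theta\eta$. The factor $|\psi(1/2,\nu)|$ is $1/2$ for $\nu=0$ and $|\theta-1/2|$ for $\nu=1$. Choose the larger one, let $p\to\infty$ and then $h\to\infty$, and use (10). □
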